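# A SHORT CONVERGENCE PROOF FOR THE INEXACT FIXED POINT QUASICONVEX SUBGRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the minimization of a continuous quasiconvex functional over the fixed point set of a firmly nonexpansive mapping on a Hilbert space. We give a short proof of the theorem of Hishinuma and Iiduka that bounds the objective value and the fixed point residual along one subsequence of their inexact subgradient method. The assumptions are theirs: a minimizer exists, a Hölder condition holds, the iterates and errors are bounded, the step sizes are convergent and nonsummable, the noise in the mapping is at most a constant times the step size, and the averaging parameters eventually stay away from 0 and 1. The proof reads both bounds off a single scalar sequence and needs no case distinction. It also yields smaller error terms.

2010 *Mathematics Subject Classification.* 65K05; 90C26.

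*Key words and phrases.* Quasiconvex optimization; subgradient method; firmly nonexpansive mapping; computational error.

## 1. Introduction

This paper deals with quasiconvex minimization over the fixed point set of a firmly nonexpansive mapping $T$, when neither the subgradients nor the values of $T$ are computed exactly. Quasiconvex objectives arise in fractional programming, and fixed point sets describe constraints that may be expensive to project onto.

We begin with the earlier work. Kiwiel [7] and Konnov [8] analyzed subgradient methods that move along a unit normal to a slice of the objective. Hu, Yang, and Sim [6] admitted errors and noise into the projected method, and Hu, Li, and Yu [5] treated several such methods through one basic inequality. The iterates in [5, 6] are feasible, so there is no constraint violation to estimate. Hishinuma and Iiduka [4] replaced the projection with a Krasnosel'skiĭ-Mann step. Their theorem on the inexact version [3, Theorem 3.5] bounds both $f(x_k)$ and $\|x_k-T(x_k)\|^2$ along a common subsequence of the iterates.

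The difficulty in that theorem is to make one subsequence serve both bounds. The proof in [3], the only one we know of, derives two recursions for the squared distance to a minimizer. It then distinguishes whether or not this distance is eventually monotone, and proves each bound in each case. This kind of dichotomy is familiar from Maingé [9] and remains in use in related problems [1, Theorem 3.1].

This paper proves the full theorem under its original hypotheses (Assumption 2.1), without either recursion and without the dichotomy. Two changes make this possible.

1. We select the subsequence by one number $\delta_k$, the progress toward a minimizer per unit step size. At every iteration, this number controls both the objective value and the residual.
2. We remove the noise by the triangle inequality before squaring anything. The computed point is compared with the two exact points $x_k-v_kg_k$ and $T(x_k)$, so no cross terms involving the noise have to be estimated.

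The individual tools are known. Proposition 2.2 is a form of [7, Lemma 6], [8, Proposition 2.1], and [6, Lemma 3.3], and we prove it with a test point as in Nesterov [10, Lemma 1]. Lemma 3.2 is the classical divergent-series argument for subgradient methods. The principle that an iterate making little progress is an approximate solution is used extensively by Zaslavski [12]. Saejung and Yotkaew [11] likewise absorb the dichotomy into a condition on subsequences along which the distance asymptotically fails to decrease. Our contribution is the pair of estimates in Lemma 3.1, which reduces the theorem of [3] to the divergent-series argument.

Section 2 fixes the setting, Section 3 proves the theorem, and Section 4 summarizes the argument.

## 2. Mathematical Preliminaries

We use the setting and notation of [3]. Throughout, $H$ is a real Hilbert space with unit sphere $\mathbf S$, and $f:H\to\mathbb R$ is continuous and *quasiconvex*, meaning that its sublevel sets are convex. Given a closed convex set $X\subset H$, the problem is to

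$$\text{minimize } f(x) \text{ subject to } x\in X. \tag{2.1}$$

Its optimal value is written $f_\star$ and its solution set $X^\star$.

A mapping $T:H\to H$ is *firmly nonexpansive* if

$$\|T(x)-T(y)\|^2+\|(x-T(x))-(y-T(y))\|^2\le\|x-y\|^2\qquad(x,y\in H). \tag{2.2}$$

In particular, such a mapping is *nonexpansive*: $\|T(x)-T(y)\|\le\|x-y\|$. For $\eta\ge0$, the *$\eta$-subdifferential* of $f$ at $x$ is

$$\bar\partial^\star_\eta f(x):=\{g\in H:\langle g,y-x\rangle\le0\text{ whenever }f(y)<f(x)-\eta\}.$$

---

**Algorithm 1** Inexact fixed point quasiconvex subgradient method [3]

**Require:** $x_1\in H$, $\{v_k\}\subset(0,\infty)$, $\{\alpha_k\}\subset(0,1]$, errors $\{\epsilon_k\}\subset[0,\infty)$, and noise $\{r_k^f\},\{r_k^T\}\subset H$.

For $k=1,2,\ldots$, choose $g_k\in\bar\partial^\star_{\epsilon_k}f(x_k)\cap\mathbf S$ and set

$$z_k:=T\bigl(x_k-v_k(g_k+r_k^f)\bigr)+r_k^T,\qquad x_{k+1}:=\alpha_kx_k+(1-\alpha_k)z_k.$$

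---

The hypotheses are those of [3, Assumption 2.1].

**Assumption 2.1.**

- (A1) $f$ is finite on all of $H$.
- (A2) $T$ is firmly nonexpansive and $X=\{x\in H:T(x)=x\}$.
- (A3) $X^\star\ne\emptyset$.
- (A4) $\{x_k\}$ is bounded.
- (A5) For some $p,\mu>0$, the Hölder condition $f(x)-f_\star\le\mu\,\mathrm{dist}(x,X^\star)^p$ holds at every $x\in H$.
- (A6) $0<\liminf_k\alpha_k\le\limsup_k\alpha_k<1$.
- (A7) $\|r_k^f\|\le R_f$ for a constant $R_f$ and all $k$, and both $R_T:=\limsup_k\|r_k^T\|$ and $\epsilon:=\limsup_k\epsilon_k$ are finite.
- (A8) $v_k\to v\in[0,\infty)$, $\sum_kv_k=\infty$, and $\|r_k^T\|\le cv_k$ for a constant $c\ge0$ and all $k$.

For the rest of the paper, $\{x_k\}$ is generated by Algorithm 1, Assumption 2.1 holds, and $x^\star\in X^\star$ is fixed but arbitrary.

**Proposition 2.2** (cf. [6, 7, 8, 10])**.** *If $\rho\ge0$ and $\langle g_k,x_k-x^\star\rangle\le\rho$, then $f(x_k)\le f_\star+\mu\rho^p+\epsilon_k$.*

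*Proof.* For $s>\rho$, the point $y:=x^\star+sg_k$ satisfies $\langle g_k,y-x_k\rangle\ge s-\rho>0$. The definition of the subdifferential and (A5) therefore give $f(x_k)-\epsilon_k\le f(y)\le f_\star+\mu s^p$. Let $s\downarrow\rho$. □

## 3. Convergence Analysis

Put

$$d_k:=\|x_k-x^\star\|,\qquad D:=\sup_k d_k,\qquad \delta_k:=\frac{\max\{0,\;d_k-\|z_k-x^\star\|\}}{v_k}.$$

The constant $D$ is finite by (A4). We first bound the objective value and the residual in terms of $\delta_k$.

**Lemma 3.1.** *Under Assumption 2.1, every $k$ satisfies*

$$f(x_k)\le f_\star+\mu\Bigl((R_f+c+\delta_k)D+\frac{v_k}{2}\Bigr)^p+\epsilon_k, \tag{3.1}$$

$$\|x_k-T(x_k)\|^2\le2D\bigl((R_f+1+\delta_k)v_k+\|r_k^T\|\bigr). \tag{3.2}$$

*Proof.* Since $T$ is nonexpansive and fixes $x^\star$, (A7) and (A8) give

$$\|z_k-x^\star\|\le\|x_k-v_kg_k-x^\star\|+(R_f+c)v_k. \tag{3.3}$$

Nonexpansivity also gives $\|z_k-T(x_k)\|\le v_k\|g_k+r_k^f\|+\|r_k^T\|$, so

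$$\|z_k-x^\star\|\le\|T(x_k)-x^\star\|+(R_f+1)v_k+\|r_k^T\|. \tag{3.4}$$

Both inequalities have the form $\|z_k-x^\star\|\le b+t$, where $b$ is the first term on the right and $t\ge0$ is the rest. By the definition of $\delta_k$, this implies $d_k-b\le t+\delta_kv_k$. Hence

$$d_k^2-b^2\le2d_k(d_k-b)\le2D(t+\delta_kv_k), \tag{3.5}$$

where the first inequality is $(d_k-b)^2\ge0$.

Applying (3.5) to (3.3) and using $\|g_k\|=1$, we get

$$2v_k\langle g_k,x_k-x^\star\rangle-v_k^2=d_k^2-\|x_k-v_kg_k-x^\star\|^2\le2D(R_f+c+\delta_k)v_k.$$

Thus $\langle g_k,x_k-x^\star\rangle\le(R_f+c+\delta_k)D+v_k/2$, and Proposition 2.2 gives (3.1).

Using (2.2) for the pair $x_k,x^\star$ and applying (3.5) to (3.4), we get

$$\|x_k-T(x_k)\|^2\le d_k^2-\|T(x_k)-x^\star\|^2\le2D\bigl((R_f+1+\delta_k)v_k+\|r_k^T\|\bigr),$$

which is (3.2). □

The next lemma supplies the subsequence.

**Lemma 3.2.** *Under Assumption 2.1, $\liminf_{k\to\infty}\delta_k=0$.*

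*Proof.* Otherwise there is $\delta>0$ with $\delta_k\ge\delta$ for all large $k$. For these $k$,

$$d_{k+1}\le\alpha_kd_k+(1-\alpha_k)\|z_k-x^\star\|\le d_k-\delta(1-\alpha_k)v_k.$$

By (A6) and (A8), $\sum_k(1-\alpha_k)v_k=\infty$. So $d_k\to-\infty$, which is impossible. □

The main theorem now follows by taking limits. Its statements (i) and (ii) are those of [3, Theorem 3.5].

**Theorem 3.3.** *Suppose that Algorithm 1 generates $\{x_k\}$ and that Assumption 2.1 holds. Let $x^\star\in X^\star$ and $D=\sup_k\|x_k-x^\star\|$. Then there is a subsequence $\{x_{k_i}\}$ for which the following limits exist in $\mathbb R$ and satisfy*

$$\lim_{i\to\infty}f(x_{k_i})\le f_\star+\mu\Bigl((R_f+c)D+\frac v2\Bigr)^p+\epsilon, \tag{3.6}$$

$$\lim_{i\to\infty}\|x_{k_i}-T(x_{k_i})\|^2\le2D\bigl((R_f+1)v+R_T\bigr). \tag{3.7}$$

*In particular, for every $M\ge2D$,*

(i) $\displaystyle\lim_{i\to\infty}f(x_{k_i})\le f_\star+\mu\Bigl((R_f+c)M+\frac12v(R_f+1)^2+R_T\Bigl(R_f+1+\frac c2\Bigr)\Bigr)^p+\epsilon,$

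(ii) $\displaystyle\lim_{i\to\infty}\|x_{k_i}-T(x_{k_i})\|^2\le2v(R_f+1)M+4v^2(R_f+1)^2+R_T(R_T+M).$

*Proof.* By Lemma 3.2, choose a subsequence with $\delta_{k_i}\to0$. Lemma 3.1, (A7), and (A8) give (3.6) and (3.7) with $\limsup$ in place of $\lim$.

Both sequences are also bounded below. The residuals are nonnegative, and $f$ has closed convex sublevel sets, so it is weakly lower semicontinuous [2, Proposition 10.25] and hence bounded below on the weakly compact ball $\{x:\|x-x^\star\|\le D\}$. Both therefore converge along a further subsequence.

Finally, (i) and (ii) follow from (3.6) and (3.7) term by term, since $2D\le M$ and $1\le(R_f+1)^2$. □

**Remark 3.4.** The constant used in [3, Theorem 3.5] is

$$M_{1,2,\alpha}=\max\Bigl\{4M_1,\ \frac{4M_2}{\liminf_k(1-\alpha_k)}\Bigr\},$$

where $M_1$ is an upper bound for $\{\|x_k-x^\star\|\}$ and $M_2$ is a second nonnegative constant. Thus $M_{1,2,\alpha}\ge4D$, and taking $M=M_{1,2,\alpha}$ in Theorem 3.3 gives that theorem with its original constant.

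## 4. Conclusion

We proved the convergence theorem of [3] under its original assumptions by showing that one scalar sequence bounds both the objective value and the fixed point residual, and that this sequence has limit inferior zero. The resulting estimates (3.6) and (3.7) imply the original ones and involve neither $M_2$ nor the factor $1/\liminf_k(1-\alpha_k)$. The proof uses (A6) only to ensure that $\sum_k(1-\alpha_k)v_k=\infty$, so this weaker condition can replace it.
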